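# Global Minimization Over Nonconvex Sparsity Constraints Using Frank-Wolfe Steps on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a possibly nonconvex empirical loss over a level set of a concave sparsity regularizer. Known first-order methods for this problem guarantee stationarity. We prove that, for a Gaussian $m\times n$ design with $\log n\ll m\ll n$, steps along Frank-Wolfe vertex directions reach the global minimum up to a vanishing error, in time arbitrarily close to linear in the size of the data. The result covers every concave regularizer and a broad class of losses. If the responses carry a sparse signal, the method needs a consistent estimate of that signal, and we give one under explicit conditions. We also identify the limit of the global minimum as the value of a one-dimensional stochastic control problem. For least squares over the $\ell_p$ ball with a target independent of the design, the ordinary Frank-Wolfe iteration with an explicit stepsize is globally optimal in the same sense.

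***Keywords—*** Nonconvex sparsity constraints, Global optimality, Frank-Wolfe method, Average-case analysis, Stochastic control

## 1 Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}\ f(x):=\frac1m\sum_{i=1}^m\mathcal L\big((Ax)_i,b_i\big)\qquad\text{s.t.}\quad x\in\Omega:=\Big\{x\ \Big|\ \Phi(x):=\sum_{j=1}^n\phi(|x_j|)\le\gamma\Big\}.\tag{P}
$$
Limits are taken as $m\to\infty$ with $n=n(m)$. The functions $\phi,\mathcal L$, the constants $\kappa,\sigma>0$ and the law of $(X,Y)$ below are fixed.

**Assumption 1.1.**

(i) $\phi:\mathbb R_+\to\mathbb R_+$ is continuous and concave, with $\phi(0)=0<\phi(1)$.

(ii) $\mathcal L:\mathbb R^2\to\mathbb R_+$ satisfies $|\mathcal L(w)-\mathcal L(w')|\le C(1+\|w\|_2+\|w'\|_2)\|w-w'\|_2$.

(iii) Both $L:=\log(n/m)$ and $K:=m/(2L)$ tend to infinity. The radius is $\gamma=\kappa K$. The design is $A=G/\sqrt K$, where $G$ has independent $\mathcal N(0,1)$ entries.

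(iv) There is a deterministic $x^\natural$ with $\|x^\natural\|_2^2=K$ whose support $S$ has size at most $\sigma K$. There is a pair $(X,Y)$ with $X\sim\mathcal N(0,1)$ and $\mathbb EY^2<\infty$. Given $A$, the $b_i$ are independent, and $b_i$ has the law of $Y$ given $X=(Ax^\natural)_i$.

(v) One of the following holds.

- (a) $\mathcal L(z,y)\to\infty$ as $|z|\to\infty$, uniformly for bounded $y$.
- (b) $\phi$ is unbounded, $Y\in\{\pm1\}$, $0<\mathbb P(XY>0)<1$, and $\mathcal L(z,y)\to\infty$ as $yz\to-\infty$ for $y=\pm1$.

The regularizer enters our results through the function
$$\Psi(v):=v\,\phi(v^{-1/2}),\qquad \Psi(0):=0 .$$
Table 1 gives examples. SCAD and MCP are also admissible.

*Table 1: Regularizers and their functions $\Psi$, for $c>0$ and $0<p<1$.*

| Regularizer | $\phi(t)$ | $\Psi(v)$ |
|---|---|---|
| $\ell_p$ | $t^p$ | $v^{1-p/2}$ |
| Log | $\log(1+ct)$ | $v\log(1+c/\sqrt v)$ |
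| Exp | $1-e^{-ct}$ | $v(1-e^{-c/\sqrt v})$ |
| Geman | $t/(t+c)$ | $v/(1+c\sqrt v)$ |
| Arctan | $\arctan(ct)$ | $v\arctan(c/\sqrt v)$ |

We call a random vector $\hat x$ a *pilot* if $\|\hat x-x^\natural\|_2^2/K\to0$ in probability. It may depend on $(A,b)$ in any way.

**Example 1.1 (Sparse approximation).** If $Y$ is independent of $X$, then (P) approximates a target $b$ in a random dictionary. We call this the *null model*. Here $x^\natural$ plays no role, and we take $x^\natural=\hat x=\sqrt Ke_1$.

**Example 1.2 (Compressive sensing).** Let $Y$ be $X$ plus independent noise. The squared loss and the nonconvex Cauchy loss $\log(1+(z-y)^2/2)$ both satisfy (v)(a).

**Example 1.3 (Sparse classification).** With noisy labels and the $\ell_p$ or Log regularizer, the logistic and hinge losses satisfy (v)(b).

Yang, Wang, Zhu and Wang [21] observed that the Frank-Wolfe (FW) subproblem over the nonconvex $\ell_p$ ball is solved at a vertex. They combined this step with gradient projection (GP) to compute stationary points, and they tested the method on Gaussian data with the squared and Cauchy losses. Stationarity says little about the value reached: a stationary point can be asymptotically no better than $x=0$ while the global minimum vanishes (Remark 4.2). We show that vertex steps, suitably scheduled, solve (P) globally.

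### 1.1 Related Literature and Our Contributions

**Relation with local methods.** The methods of [4, 20, 21, 22] have stationarity guarantees, and optimization with concave penalties is strongly NP-hard in the worst case [6]. The analyses in [2, 3, 15] use restricted isometry or restricted strong convexity to locate iterates or stationary points up to a statistical error. Under Assumption 1.1(iii), fitting noise can change $f$ by a constant amount, so such bounds do not identify the optimal value. For $\ell_p$-penalized least squares with $n/m$ fixed, [23] gives nonrigorous predictions by the replica method.

**Relation with greedy methods.** FW steps are closely related to matching pursuit [14]. The closest precedent for our algorithmic result is [19], where greedy selection of Gaussian columns attains the Gaussian distortion-rate function. That corresponds to the squared loss with a cardinality budget. Gamarnik and Zadik [10] analyzed the optimal squared loss for binary coefficients, and found an overlap gap, which obstructs local search.

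**Relation with random optimization.** Incremental algorithms for spin glasses go back to Subag [18]. Their description by stochastic control is due to [7], and was developed for projections of Gaussian point clouds in [16]. In those models, global optimality of the algorithm depends on a further condition on the model. In the continuous random energy model [1], existence of a solution requires an entropy bound on each initial segment of a path, whereas efficient search requires the bound at each instant. We borrow this viewpoint. Our main observation is that a concave budget makes the difference disappear (Lemma 3.7).

Our contributions are as follows.

1. **Global optimality in almost linear time.** Given a pilot, Algorithm 1 returns a feasible point of value $\inf_\Omega f+o(1)$ (Theorem 3.9). No pilot needs to be supplied in the null model, or when $\mathbb EXY\ne0$ and $|S|\log(n/m)=o(m)$ (Proposition 2.1).

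2. **A formula for the global minimum.** Theorem 3.9 also gives the limit of $\inf_\Omega f$. In the null model it is
$$\inf\Big\{\mathbb E\,\mathcal L\Big(B_T+\int_0^Tu_t\,dt,\ Y\Big)\ \Big|\ T\ge0,\ \int_0^T\Psi(\mathbb Eu_t^2)\,dt<\kappa\Big\},$$
where $B$ is a Brownian motion and $u$ is an adapted process that may depend on $Y$.

3. **An explicit stepsize.** For least squares over the $\ell_p$ ball in the null model, the FW step of [21] is globally optimal after a change of stepsize alone (Theorem 4.1).

### 1.2 Organization

Section 2 gives the algorithm, and §3 proves the main theorem. Least squares is treated in §4, and §5 concludes. Auxiliary proofs are in Appendix A.

### 1.3 Notation and Preliminaries

"W.h.p." means with probability tending to one. The letter $\xi$, with or without an index, denotes an independent standard Gaussian variable. We write $H(\cdot|\cdot)$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. For $z,b\in\mathbb R^m$ and $x\in\mathbb R^n$, set
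$$|z|_m:=\frac{\|z\|_2}{\sqrt m},\qquad \operatorname{emp}(z,b):=\frac1m\sum_i\delta_{(z_i,b_i)},\qquad\tau(x):=\frac{\|x\|_2^2}K,\qquad \Omega_R:=\{x\in\Omega\mid\tau(x)\le R\}.$$
By Assumption 1.1(ii), $\mu\mapsto\int\mathcal L\,d\mu$ is $W_2$-Lipschitz on sets of laws with bounded second moments.

For deterministic $h$, the pair $((Ah)_1,b_1)$ has law
$$\mu_h=\mu_{\alpha,\beta}:=\operatorname{Law}(\alpha X+\beta\xi,Y),\qquad \alpha=\alpha(h):=\frac{\langle h,x^\natural\rangle}K,\quad\beta=\beta(h):=\sqrt{\tau(h)-\alpha^2}.$$

The function $\phi$ is nondecreasing and subadditive, and $\phi(t)/t$ is nonincreasing. Hence, for $M>0$,
$$\#\{j:|x_j|>M\}\le\frac{\Phi(x)}{\phi(M)},\qquad\sum_{|x_j|\le M}|x_j|\le\frac{M\,\Phi(x)}{\phi(M)}.\tag{1}$$
The function $r\mapsto\phi(\sqrt r)$ is concave, so its perspective $\Psi$ is concave. Also $\Psi$ is nondecreasing and continuous on $\mathbb R_+$.

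We have $K=o(m)$, $\log n=o(m)$ and $\log(n/K)=(1+o(1))L$. So for fixed $c>0$,
$$\log\binom n{k}\le\Big(\frac c2+o(1)\Big)m\qquad\text{whenever }k/K\to c.\tag{2}$$

Given $\delta>0$, put $k=\lceil\delta K\rceil$. The *$\delta$-blocks* $x^{(1)},x^{(2)},\dots$ of $x$ keep its $k$ largest entries in magnitude, then the next $k$, and so on, with ties broken by index. We have
$$\Phi(x^{(j)})\le k\,\phi\Big(\frac{\|x^{(j)}\|_2}{\sqrt k}\Big),\qquad k\sum_j\phi\Big(\frac{\|x^{(j)}\|_2}{\sqrt k}\Big)\le\Phi(x)+k\,\phi\big(\sqrt{\tau(x)/\delta}\big).\tag{3}$$
The first bound is Jensen's inequality and holds for any $k$-sparse vector. The second holds because, for $j\ge2$, every entry of block $j-1$ has magnitude at least $\|x^{(j)}\|_2/\sqrt k$. Note that $\delta\phi(\sqrt{R/\delta})\to0$ as $\delta\to0$.

The next lemma is proved in Appendix A.1. Part (iv) is a form of Gluskin's inradius bound [11].

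**Lemma 1.2.** *Let $G_j$ be the columns of $G$, let $\chi(t)=\min\{t^2,|t|^3\}$, and fix $R$. W.h.p. the following hold, with uniform $o(\cdot)$ terms.*

*(i) For all $j$, $\|G_j\|_2^2\le(1+o(1))m$ and $\frac1m\sum_i\chi(A_{ij})=o(1/K)$.*

*(ii) For all $x$, $|Ax|_m\le3\sqrt{\tau(x)}+3\|x\|_1/K$.*

*(iii) For every set $\mathcal J$ of $m$ columns, $\Sigma=G_{\mathcal J}G_{\mathcal J}^T/m$ satisfies $\|\Sigma\|\le(2+o(1))L$ and $\frac1m\sum_i|\Sigma_{ii}-1|=o(1)$.*

*(iv) For every unit vector $\theta$, at least $m$ columns satisfy $|\langle G_j,\theta\rangle|\ge(1-o(1))\sqrt{2L}$.*

*(v) For every $h$ supported on $S$ with $\tau(h)\le R$, $W_2(\operatorname{emp}(Ah,b),\mu_h)=o(1)$.*

By (ii), $|Ax|_m=O(\sqrt{\tau(x)})$ for vectors with $O(K)$ nonzero entries. By (ii) and (1), $|Ax|_m=O(1)$ on $\Omega_R$.

## 2 A Scheduled Frank-Wolfe Algorithm for Solving (P)

### 2.1 Main Algorithm Framework

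Fix a countable family $\mathcal F$ of bounded Lipschitz functions on $\mathbb R^2$ that is dense in $L^2(\mu)$ for every probability measure $\mu$. Compactly supported continuous piecewise linear functions with rational data will do. A *schedule* consists of

- rationals $\delta>0$ and $r_1,\dots,r_J$, which define the starting point;
- finitely many *stages* $(\psi_q,a_q,\nu_q)$, with $\psi_q\in\mathcal F$ and rationals $a_q,\nu_q>0$.

We enumerate all schedules once, independently of the problem.

**Algorithm 1.** Input: $A$, $b$, a pilot $\hat x$ and an integer $N$. For each of the first $N$ schedules:

1. Set $x=x^0:=\sum_{j\le J}r_j\hat x^{(j)}$, using the $\delta$-blocks of $\hat x$.
2. For each stage $(\psi,a,\nu)$ in turn:
   - Set $d_i=\psi((Ax)_i,b_i)$ and compute $A^Td$.
   - Let $\mathcal J$ index the $m$ largest entries of $|A^Td|$. Let $\varepsilon_j\in\{\pm1\}$ be the sign of $(A^Td)_j$.
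   - Repeat $\lceil\nu K\rceil$ times: draw $j\in\mathcal J$ uniformly and independently, and set $x\leftarrow x+a\varepsilon_je_j$.

Return the best feasible point among $0$ and the $N$ endpoints.

The vector $-A^Td/m$ is the gradient of a surrogate objective whose loss has derivative $-\psi$. Thus the directions $\varepsilon_je_j$ point to the $m$ best vertices of the FW subproblem for that surrogate. As in matching pursuit, we omit the contraction of the current iterate.

The algorithm uses at most $C_N\,mn$ arithmetic operations and evaluations of $\phi$ and $\mathcal L$, where $C_N$ depends only on $N$. We will let $N\to\infty$ arbitrarily slowly.

### 2.2 Computing a Pilot

Marginal screening [8] often provides a pilot. The proof of the following is in Appendix A.2.

**Proposition 2.1.** *Suppose $\rho:=\mathbb E[XY]/\|Y\|_{L^2}>0$, and that for some $t>1/\rho$,*
$$\frac1K\sum_{|x_j^\natural|\le t}(x_j^\natural)^2\to0 .$$
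*Take $w=G^Tb/(\sqrt{2L}\,\|b\|_2)$, keep the entries with $|w_j|>1+L^{-1/4}$, and rescale to $\tau=1$. The result is a pilot.*

The case $\rho<0$ follows by changing the signs of $x^\natural$ and $X$. The hypothesis on $x^\natural$ always holds if $|S|=o(K)$. For signals whose nonzero entries have equal magnitude, it holds if $m\ge(2+\epsilon)|S|L/\rho^2$.

## 3 Convergence Analysis

### 3.1 The Limiting Control Problem

A *control from $\mu$* consists of a time $T\ge0$ and a filtered probability space carrying

- a pair $(Z_0,Y)\sim\mu$ that is known at time zero,
- a Brownian motion $B$,
- a progressively measurable process $u$ such that $v_t:=\mathbb Eu_t^2$ is integrable on $[0,T]$.

Put $Z_t=Z_0+B_t+\int_0^tu_s\,ds$. The *value* of the control is $\mathbb E\mathcal L(Z_T,Y)$, and its *cost* is $\int_0^T\Psi(v_t)\,dt$.

The signal enters through the sets
$$D_m:=\{(\alpha(h),\beta(h),\Phi(h)/K)\mid\operatorname{supp}h\subseteq S\}.$$
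They contain $0$, so every subsequence has a further subsequence converging in the Painlevé–Kuratowski sense [17, Theorem 4.18]. In §§3.1–3.3 we assume $D_m\to D$. Define
$$V(\kappa):=\inf\big\{\text{value of a control from }\mu_{\alpha,\beta}\ \big|\ (\alpha,\beta,c)\in D,\ c+\text{cost}<\kappa\big\}.\tag{4}$$

An interval on which $u=0$ adds independent Gaussian noise at no cost. If $|S|=o(K)$, then $D$ contains every $(\alpha,0,0)$ by Jensen's inequality. In that case (4) does not depend on $D$, and we may take $\beta=c=0$. In the null model we may also take $\alpha=0$, which gives the formula in §1.1.

We use two published results.

**Föllmer's theorem** [9, 13]. Let $\mathbf P$ be the product of a law $\Lambda$ on $\mathbb R^2$ and Wiener measure on $C[0,T]$. Use the filtration generated by the first coordinate and the path $w$. Suppose $\mathbf Q$ has first marginal $\Lambda$ and $H(\mathbf Q|\mathbf P)<\infty$. Then there is a progressive $u$ such that $w_t-\int_0^tu_s\,ds$ is a $\mathbf Q$-Brownian motion, and
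$$\mathbb E_{\mathbf Q}\int_0^tu_s^2\,ds=2H(\mathbf Q_t|\mathbf P_t)\qquad(t\le T),$$
where $\mathbf Q_t,\mathbf P_t$ are the restrictions to the information at time $t$.

**Mimicking theorem** [12], [5, Corollary 3.7]. For a control with bounded $u$, there is a Borel $\psi$ with $\psi(t,Z_t,Y)=\mathbb E[u_t\mid Z_t,Y]$ for almost every $t$. The equation $d\tilde Z_t=\psi(t,\tilde Z_t,\tilde Y)\,dt+d\tilde B_t$ has a weak solution such that $(\tilde Z_t,\tilde Y)$ and $(Z_t,Y)$ have the same law for every $t$.

### 3.2 The Value Reached by the Algorithm

The first lemma describes one stage. It requires no independence between $x$, $b$ and $A$.

**Lemma 3.1.** *Suppose $\operatorname{emp}(Ax,b)\to\operatorname{Law}(Z,Y)$ in $W_2$, in probability. Let $x^+$ result from a stage $(\psi,a,\nu)$ with $\|\psi(Z,Y)\|_{L^2}>0$. Then $\Phi(x^+)\le\Phi(x)+\lceil\nu K\rceil\phi(a)$, and $\operatorname{emp}(Ax^+,b)\to\operatorname{Law}(Z^+,Y)$ in the same sense, where*
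$$Z^+=Z+a\nu\,\frac{\psi(Z,Y)}{\|\psi(Z,Y)\|_{L^2}}+a\sqrt\nu\,\xi .\tag{5}$$

*Proof.* The bound on $\Phi$ is subadditivity. For the rest, pass to subsequences and condition on $(A,b,x)$. We may then treat these as deterministic and assume the conclusions of Lemma 1.2.

Let $k=\lceil\nu K\rceil$. The stage adds to $Ax$ the sum of $k$ independent copies of $\zeta=a\varepsilon_jG_j/\sqrt K$, with $j$ uniform in $\mathcal J$.

Put $g=\frac1m\sum_{j\in\mathcal J}\varepsilon_jG_j$ and $\theta=d/\|d\|_2$. Parts (iii) and (iv) of Lemma 1.2 give
$$\|g\|_2\le\|\Sigma\|^{1/2}\le(1+o(1))\sqrt{2L},\qquad\langle g,\theta\rangle\ge(1-o(1))\sqrt{2L}.$$
Hence $\|g/\sqrt{2L}-\theta\|_2\to0$. For $\bar\zeta=\mathbb E\zeta$ this reads
$$\big|K\bar\zeta-a\,d/|d|_m\big|_m\to0.\tag{6}$$
In particular $|\bar\zeta|_m=O(1/K)$.

Set $w^0=Ax+k\bar\zeta$ and $w^l=w^{l-1}+\eta^l$, where $\eta^l$ is the $l$th copy of $\zeta-\bar\zeta$. Thus $w^k=Ax^+$. For $F\in C_c^\infty(\mathbb R^2)$ define
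$$F_l(z,y)=\mathbb EF\big(z+a\sqrt{(k-l)/K}\,\xi,\ y\big),\qquad U_l=\frac1m\sum_iF_l(w_i^l,b_i).$$
Taylor expansion in $z$, with derivatives evaluated at $(w_i^{l-1},b_i)$, gives
$$U_l-U_{l-1}=\frac1m\sum_iF_l'\,\eta_i^l+\frac1{2m}\sum_iF_l''\Big((\eta_i^l)^2-\frac{a^2}K\Big)+O\Big(\frac1m\sum_i\chi(\eta_i^l)+K^{-3/2}\Big).$$
Conditionally on the past, the three terms behave as follows.

- The first has mean zero and variance $O(\|\Sigma\|/(Km))=O(K^{-2})$.
- The second is $O(1/K)$ by Lemma 1.2(i). Its mean is $o(1/K)$ by Lemma 1.2(iii), since $\mathbb E(\eta_i^l)^2=a^2\Sigma_{ii}/K-\bar\zeta_i^2$.
- The third is $o(1/K)$ by Lemma 1.2(i) and the inequality $\chi(s+t)\le8\chi(s)+8t^2$.

Summing over the $O(K)$ steps, $U_k-U_0$ is $o(1)$ plus a martingale of variance $O(1/K)$. By (6), $U_0\to\mathbb EF(Z^+,Y)$. This proves weak convergence in probability. Finally,
$$\mathbb E|w^k|_m^2\le|w^0|_m^2+\frac{a^2k}{Km}\operatorname{tr}\Sigma\to\mathbb E(Z^+)^2,$$
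which upgrades the convergence to $W_2$. ∎

**Lemma 3.2.** *Let $(\alpha,\beta,c)\in D$ and $\epsilon>0$. Every subsequence has a further subsequence and a number $\beta'\in[0,\beta]$ with the following property. There are rational $\delta,r_1,\dots,r_J$ such that $\Phi(x^0)\le(c+\epsilon)K$ w.h.p., and $\operatorname{emp}(Ax^0,b)$ converges in $W_2$, in probability, to a law as close to $\mu_{\alpha,\beta'}$ as we wish.*

*Proof.* Take vectors $h=h_m$ supported on $S$ whose triples converge to $(\alpha,\beta,c)$. Choose a rational $\delta$ with $\delta\phi(\sqrt{(\alpha^2+\beta^2)/\delta})<\epsilon$, and let $J=\lceil\sigma/\delta\rceil$. Pass to a subsequence along which
$$\sqrt{\tau((x^\natural)^{(j)})}\to s_j,\qquad\sqrt{\tau(h^{(j)})}\to\lambda_j .$$
Sorting magnitudes is an $\ell_2$ contraction, so $\sqrt{\tau(\hat x^{(j)})}\to s_j$ in probability. For fixed $r$ we obtain, using (3) for the last bound,
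$$\alpha(x^0)\to\sum_jr_js_j^2,\qquad\tau(x^0)\to\sum_jr_j^2s_j^2,\qquad\frac{\Phi(x^0)}K\le\delta\sum_j\phi\Big(\frac{|r_j|s_j}{\sqrt\delta}\Big)+o(1).\tag{7}$$
The part of $x^0$ outside $S$ has $O(K)$ nonzero entries and $\tau\to0$, so its image under $A$ is negligible. By Lemma 1.2(v), $\operatorname{emp}(Ax^0,b)$ converges to the law determined by the two limits in (7).

The rearrangement and Cauchy–Schwarz inequalities give $|\alpha|\le\sum_j\lambda_js_j$. Choose $t\in[-1,1]$ with $t\sum_j\lambda_js_j=\alpha$. Set $r_j=t\lambda_j/s_j$, or $r_j=0$ if $s_j=0$.

The first limit in (7) is then $\alpha$. The second equals $\alpha^2+\beta'^2$ for some $\beta'\le\beta$. The last sum is at most $\delta\sum_j\phi(\lambda_j/\sqrt\delta)$, which is less than $c+\epsilon$ by (3) applied to $h$. All three expressions are continuous in $r$, so we may replace $r$ by a nearby rational vector. ∎

The next lemma reduces controls to finite feedback rules. Its proof is in Appendix A.3.

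**Lemma 3.3.** *Take a control from a law $\mu$ with finite second moments, and let $\epsilon>0$. There are $\Delta>0$ and bounded Lipschitz functions $\psi_1,\dots,\psi_Q$ for which the chain*
$$Z_q=Z_{q-1}+\Delta\,\psi_q(Z_{q-1},Y)+\sqrt\Delta\,\xi_q,\qquad(Z_0,Y)\sim\mu,\tag{8}$$
*satisfies $\mathbb E\mathcal L(Z_Q,Y)\le\text{value}+\epsilon$ and $\Delta\sum_q\Psi\big(\mathbb E\psi_q(Z_{q-1},Y)^2\big)\le\text{cost}+\epsilon$.*

**Proposition 3.4.** *Let $\hat x$ be a pilot and $\epsilon>0$. Every subsequence has a further subsequence along which some fixed schedule ends, w.h.p., at a feasible point with $f\le V(\kappa)+\epsilon$.*

*Proof.* Choose $(\alpha,\beta,c)$ and a control admissible in (4), of value less than $V(\kappa)+\epsilon$. Both this inequality and the budget inequality are strict, so they tolerate small errors.

Apply Lemma 3.2. Prefix the control with an interval of length $\beta^2-\beta'^2$ on which $u=0$. It now starts from $\mu_{\alpha,\beta'}$, with unchanged value and cost. Replace it by a chain (8).

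For $v=\mathbb E\psi_q(Z_{q-1},Y)^2>0$, the choice
$$a=v^{-1/2},\qquad\nu=\Delta v\tag{9}$$
turns (5) into (8), and gives $\nu\phi(a)=\Delta\Psi(v)$.

It remains to obtain a schedule from the countable list. Start from the law given by Lemma 3.2, and treat $q=1,\dots,Q$ in order. Replace $\psi_q$ by a member of $\mathcal F$ that is nonzero and close to $\psi_q$ in $L^2$ of the current law. Then choose rational $a_q,\nu_q$ close to the values (9) for this member. The original $\psi_q$ are Lipschitz and $\Psi$ is continuous. Hence the chain changes arbitrarily little in $L^2$, and so does its cost. Applying Lemma 3.1 to each stage completes the proof. ∎

### 3.3 A Matching Lower Bound

Two lemmas reduce (P) to a finite set. They are proved in Appendices A.4 and A.5.

**Lemma 3.5.** *There is $R$ such that, w.h.p., $f(x)>f(0)$ for all $x\in\Omega\setminus\Omega_R$.*

**Lemma 3.6.** *Given $R,\epsilon>0$, there are $\eta>0$ and $\kappa'<\kappa$ for which the following holds w.h.p. Every $x\in\Omega_R$ satisfies $|A(x-\tilde x)|_m\le\epsilon$ for some $\tilde x$ in*
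$$\mathcal X:=\{\tilde x\in\eta\mathbb Z^n\mid\Phi(\tilde x)\le\kappa'K,\ \tau(\tilde x)\le R+1\}.$$

An exhaustive search can choose the columns that carry large coefficients with the later columns in view. The algorithm cannot. The next inequality, of majorization type, shows that this freedom saves no budget.

**Lemma 3.7.** *Let $\Delta_1\ge\dots\ge\Delta_J>0$ and $t_j=\Delta_1+\dots+\Delta_j$. If $v\ge0$ and $\int_0^{t_j}v_t\,dt\le j\delta$ for every $j$, then*
$$\int_0^{t_J}\Psi(v_t)\,dt\le\delta\sum_{j=1}^J\phi\big(\sqrt{\Delta_j/\delta}\big).$$

*Proof.* Let $g_j\ge0$ be the right derivative of $\Psi$ at $\delta/\Delta_j$, and put $g_{J+1}=0$. By concavity the $g_j$ are nonincreasing, and
$$\Psi(v_t)\le\Psi(\delta/\Delta_j)+g_j(v_t-\delta/\Delta_j).$$
Integrate over $[t_{j-1},t_j]$ and sum by parts:
$$\int_0^{t_J}\Psi(v_t)\,dt\le\sum_j\Delta_j\Psi(\delta/\Delta_j)+\sum_j(g_j-g_{j+1})\Big(\int_0^{t_j}v_t\,dt-j\delta\Big).$$
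The first sum is the claimed bound, and the second is nonpositive. ∎

**Proposition 3.8.** *For every $\epsilon>0$, w.h.p. $\inf_\Omega f\ge V(\kappa)-2\epsilon$.*

*Proof.* Suppose not. By Lemmas 3.5 and 3.6, along a subsequence there is an event of probability bounded away from zero on which

- the conclusions of Lemma 1.2 hold, with $R+1$ in place of $R$;
- some $x\in\mathcal X$ has $f(x)\le V(\kappa)-\epsilon$.

Let $x$ be the first such point in a fixed ordering of $\mathcal X$. We build from it a control that contradicts (4). Fix $\delta>0$ with
$$\kappa'+\delta\phi\big(\sqrt{(R+1)/\delta}\big)<\kappa,\tag{10}$$
and put $k=\lceil\delta K\rceil$.

*Step 1: fixing the magnitudes.* Write $x=h+y$, with $h$ supported on $S$ and $y$ outside $S$. By (1), $y$ has at most $\kappa K/\phi(\eta)$ nonzero entries. So the number $J$ of its nonzero $\delta$-blocks is bounded. Put $\Delta_j=\tau(y^{(j)})$. These numbers are nonincreasing.

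Every point of $\mathcal X$ has $\ell_1$ norm $O(K)$. Hence any set of $O(K)$ coordinates supports only $e^{O(K)}=e^{o(m)}$ points of $\mathcal X$. It follows that $(h,J,\Delta_1,\dots,\Delta_J)$ takes $e^{o(m)}$ values. Restrict to a subevent $E$ on which this tuple is constant and $\mathbb P(E)\ge e^{-o(m)}$.

*Step 2: entropy bounds.* Let $N_j$ be the number of values that $(y^{(1)},\dots,y^{(j)})$ can take on $E$. This tuple is determined by its sum, which has at most $jk$ nonzero entries. By (2),
$$\log N_j\le(j\delta/2+o(1))m.$$
Fix a deterministic value of the tuple. Its blocks use disjoint columns outside $S$, so the rows of the array $(Ah,b,Ay^{(1)},\dots,Ay^{(j)})$ are independent with law
$$\Pi_j=\mu_h\otimes\mathcal N(0,\Delta_1)\otimes\dots\otimes\mathcal N(0,\Delta_j).$$
By a union bound, the law of the actual array given $E$ is at most $N_j/\mathbb P(E)$ times $\Pi_j^{\otimes m}$. Its relative entropy is therefore at most $\log(N_j/\mathbb P(E))$.

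Given $E$, let $(Z_0,Y,\Gamma_1,\dots,\Gamma_J)$ be a uniformly chosen row of the full array. Relative entropy with respect to a product measure is superadditive over rows, and it is convex. Thus
$$2H\big(\operatorname{Law}(Z_0,Y,\Gamma_1,\dots,\Gamma_j)\,\big|\,\Pi_j\big)\le j\delta_m\qquad(j\le J)\tag{11}$$
for some $\delta_m\to\delta$, which we may take to be at least $k/K$. Let $\Lambda$ be the law of $(Z_0,Y)$. By the chain rule, (11) remains true when $\mu_h$ is replaced by $\Lambda$ in $\Pi_j$.

*Step 3: the control.* Put $t_j=\Delta_1+\dots+\Delta_j$ and $T=t_J$. Let $w$ start at $0$ and take the value $\Gamma_1+\dots+\Gamma_j$ at $t_j$. Between these times, interpolate by independent Brownian bridges. Let $\mathbf Q$ be the law of $((Z_0,Y),w)$.

The bridges have the same conditional law under Wiener measure. So $H(\mathbf Q_{t_j}|\mathbf P_{t_j})$ is the finite-dimensional entropy just bounded. Föllmer's theorem gives a control from $\Lambda$ with
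$$Z_T=Z_0+\Gamma_1+\dots+\Gamma_J,\qquad\int_0^{t_j}v_t\,dt\le j\delta_m .$$
Since $(Z_T,Y)$ is a uniform row of $(Ax,b)$, the value is $\mathbb E[f(x)\mid E]\le V(\kappa)-\epsilon$. By Lemma 3.7, the inequality $\delta_m\ge k/K$, and (3),
$$\text{cost}\le\delta_m\sum_j\phi\big(\sqrt{K\Delta_j/k}\big)\le\kappa'-\frac{\Phi(h)}K+\delta\phi\big(\sqrt{(R+1)/\delta}\big)+o(1).\tag{12}$$

*Step 4: the initial law.* Along a further subsequence, $(\alpha(h),\beta(h),\Phi(h)/K)$ converges to some $(\alpha,\beta,c)\in D$. By Lemma 1.2(v) and convexity of $W_2^2$, we have $W_2(\Lambda,\mu_{\alpha,\beta})\to0$.

Using independent randomness at time zero, couple $(Z_0,Y)$ optimally to a pair with law $\mu_{\alpha,\beta}$. Start from that pair, keeping $B$ and $u$. The cost is unchanged. The value changes by $o(1)$, because $|Ax|_m$ and $|b|_m$ are bounded on $E$.

For large $m$, (10) and (12) give $c+\text{cost}<\kappa$, while the value is less than $V(\kappa)$. This contradicts (4). ∎

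### 3.4 Global Optimality

**Theorem 3.9.** *Let Assumption 1.1 hold.*

*(i) If $D_m\to D$, or if $|S|=o(K)$, then $\inf_\Omega f\to V(\kappa)$ in probability.*

*(ii) Let $\hat x$ be a pilot, and let $N\to\infty$ arbitrarily slowly. The output $x^{\rm out}$ of Algorithm 1 is feasible, and*
$$f(x^{\rm out})-\inf_{x\in\Omega}f(x)\to0\qquad\text{in probability.}$$
*Part (ii) does not require $D_m$ to converge.*

*Proof.* Fix $\epsilon>0$. From any subsequence, extract one along which $D_m$ converges, and then one as in Proposition 3.4. The schedule of that proposition is eventually among the first $N$. With Proposition 3.8 we get, w.h.p. along this subsequence,
$$V(\kappa)-2\epsilon\le\inf_\Omega f\le f(x^{\rm out})\le V(\kappa)+\epsilon .$$
This proves (ii). For (i), use the same inequalities with $\hat x=x^\natural$. Under either hypothesis of (i), $V(\kappa)$ does not depend on the subsequence. ∎

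## 4 Least Squares Over the $\ell_p$ Ball

Here no search over schedules is needed. Let $\phi(t)=t^p$ with $0<p<1$, let $\mathcal L(z,y)=(z-y)^2$, and consider the null model with $\mathbb EY^2=1$. Put
$$\omega=\frac{2(1-p)}{2-p},\qquad C_p=\frac2{p\,\omega^{1-p}(2-\omega)}=\frac{(2-p)^{2-p}}{p\,(2-2p)^{1-p}}.$$
Start at $x^0=0$. Given $r^k=b-Ax^k$, let $j$ maximize $|(A^Tr^k)_j|$. The vertex $s^k=\gamma^{1/p}\operatorname{sgn}((A^Tr^k)_j)\,e_j$ solves the FW subproblem of [21]. Iterate
$$x^{k+1}=x^k+\alpha_k(s^k-x^k),\qquad\alpha_k=\omega\,|r^k|_m\,\gamma^{-1/p}.\tag{13}$$
Return $x^k$ as soon as $x^{k+1}\notin\Omega$ or $k=m$.

**Theorem 4.1.** *Both $\min_\Omega f$ and the value returned by (13) converge in probability to $(1-\kappa/C_p)_+^{2/p}$.*

*Proof.* For the lower bound, take a control with $Z_0=0$ and cost less than $\kappa$. Put $\mathcal R(t)=\mathbb E(Z_t-Y)^2$, so that $\mathcal R(0)=1$.

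The function $a^{1-p}(2-a)$ is maximized over $a>0$ at $a=\omega$. Substituting $w=1/a$ gives $2w-1\le\frac2{pC_p}w^{2-p}$ for all $w\ge0$. By Itô's formula and Cauchy–Schwarz,
$$\mathcal R'\ge1-2\sqrt{\mathcal Rv}\ge-\frac2{pC_p}(\mathcal Rv)^{1-p/2}.$$
Hence $\frac d{dt}C_p(\mathcal R+\epsilon)^{p/2}\ge-\Psi(v_t)$ for every $\epsilon>0$. Integrating and letting $\epsilon\to0$ gives $\mathcal R(T)^{p/2}\ge1-\kappa/C_p$. Theorem 3.9(i) now gives the lower bound.

For the upper bound, write
$$r^{k+1}=r^k-\omega|r^k|_m\operatorname{sgn}((A^Tr^k)_j)\,Ae_j+\alpha_kAx^k.$$
While $|r^k|_m\le|b|_m$, the last term has norm $|r^k|_m\,O(K^{-1/p})=|r^k|_m\,o(1/K)$. Expand the square of the other two terms and use Lemma 1.2(i) and (iv). By induction, uniformly in $k$,
$$|r^{k+1}|_m^p\le|r^k|_m^p\Big(1-\frac{p\,\omega(2-\omega)-o(1)}{2K}\Big).\tag{14}$$
Also $\Phi(x^{k+1})\le\Phi(x^k)+\omega^p|r^k|_m^p$. Combining the two bounds and summing,
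$$\Phi(x^k)\le(1+o(1))\,C_pK\big(|b|_m^p-|r^k|_m^p\big).$$
If $x^{k+1}\notin\Omega$, then $\Phi(x^k)\ge\kappa K-O(1)$, so $|r^k|_m^p\le1-\kappa/C_p+o(1)$. If $k=m$, then $|r^k|_m\to0$ by (14), because $m/K\to\infty$. ∎

In this example, the scaling $\gamma=\kappa K$ therefore covers the whole passage from no fit to a perfect fit.

**Remark 4.2 (Poor stationary points).** Let $\bar x$ minimize $f$ over the points of $\Omega$ supported on the first $m$ coordinates. For such points the proof of Proposition 3.8 applies with $\log N_j=o(m)$. It produces controls with bounded $T$ and $\int v_t\,dt\to0$, so $f(\bar x)\to1$.

The first $m$ columns are linearly independent, so a minimizer with $\Phi(\bar x)<\gamma$ would have $f(\bar x)=0$. Thus $\bar x$ lies on the boundary. It satisfies the stationarity conditions of [21], which involve only the nonzero coordinates. Yet for $\kappa\ge C_p$ the global minimum tends to $0$.

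## 5 Conclusion

On Gaussian data with $\log n\ll m\ll n$, minimizing a loss globally under a concave sparsity constraint is asymptotically no harder than estimating the signal. Once a pilot is available, vertex steps attain the optimal value, which is given by the control problem (4).

The theorem gives no rate, and the enumeration in Algorithm 1 is not a practical way to find a schedule for a general loss. Correlated designs, bounded $n/m$, and signals for which no efficient pilot is known remain open.

## Appendix A Proofs of Propositions and Lemmas

### A.1 Proof of Lemma 1.2

(i) For fixed $M$, we have $K\chi(A_{ij})\le G_{ij}^2\,(M/\sqrt K+\mathbf 1\{|G_{ij}|>M\})$. By Bernstein's inequality, the averages over $i$ of $G_{ij}^2$ and of $G_{ij}^2\mathbf 1\{|G_{ij}|>M\}$ exceed their means by a fixed amount with probability $e^{-\Omega(m)}$. Take a union bound over the $n=e^{o(m)}$ columns, and let $M\to\infty$.

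(ii) We use the standard bound
$$\mathbb P\big(\|G_{\mathcal J}\|>\sqrt m+\sqrt{|\mathcal J|}+t\big)\le e^{-t^2/2}.$$
With $t=\frac32\sqrt m$ and (2), it gives $|Ax|_m\le3\sqrt{\tau(x)}$ for all $\lceil K\rceil$-sparse $x$. For general $x$, sum over its $1$-blocks and use $\sum_{j\ge2}\|x^{(j)}\|_2\le\|x\|_1/\sqrt K$.

(iii) There are at most $e^{m(L+1)}$ sets $\mathcal J$. The choice $t=\sqrt{2m(L+2)}$ proves the bound on $\|\Sigma\|$. Next, the function
$$\Big(m\sum_i(\sqrt{\Sigma_{ii}}-1)^2\Big)^{1/2}$$
is $1$-Lipschitz in $G_{\mathcal J}$ and has mean at most $\sqrt{2m}$. By Gaussian concentration with the same $t$, it is $O(\sqrt{mL})$ for all $\mathcal J$. Thus $\frac1m\sum_i(\sqrt{\Sigma_{ii}}-1)^2=O(L/m)\to0$, which implies the claim.

(iv) Fix $\epsilon\in(0,1)$. For a fixed $\theta$, the number of columns with $|\langle G_j,\theta\rangle|\ge(1-\epsilon)\sqrt{2L}+1$ is binomial, with mean at least $me^{\epsilon L}$ for large $m$. It is below $2m$ with probability at most $\exp(-me^{\epsilon L}/8)$.

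This permits a union bound over a net of the sphere with mesh $\frac12\sqrt{m/n}$ and size at most $e^{mL}$. W.h.p. $\|G\|\le2\sqrt n$, so $\|G^T(\theta-\theta')\|_2^2\le m$ for the net point $\theta'$ nearest to $\theta$. At most $m$ correlations therefore change by more than $1$.

(v) Since $|S|=o(m)$, all singular values of $G_S/\sqrt m$ tend to $1$. Together with the law of large numbers for $|b|_m^2$, this gives uniform convergence of second moments.

For a bounded Lipschitz test function and fixed $h$, Hoeffding's inequality bounds the probability of a fixed deviation by $e^{-\Omega(m)}$. A net of size $e^{O(K)}$ makes this uniform in $h$. Apply this to a countable convergence-determining family of test functions. The claim follows because $\{\mu_{\alpha,\beta}\mid\alpha^2+\beta^2\le R\}$ is $W_2$-compact. ∎

### A.2 Proof of Proposition 2.1

The vector $b$ depends on $G$ only through $Gx^\natural$. Splitting each row of $G$ along $x^\natural$ and its orthogonal complement gives
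$$w=(\rho+o(1))\,x^\natural+g/\sqrt{2L},\qquad g\sim\mathcal N(0,I_n),$$
where $o(1)$ is a scalar tending to zero in probability. The retained entries outside $S$ have expected $\tau$ at most
$$e^L\,\mathbb E\big[\xi^2;\ |\xi|>\sqrt{2L}(1+L^{-1/4})\big]\to0.$$
On $S$, the vector $w-\rho x^\natural$ has $\tau\to0$, because $|S|/(KL)\to0$.

It remains to bound the signal in the discarded entries of $S$. Those with $|x_j^\natural|\le t$ contribute $o(1)$ by hypothesis. The others satisfy $|x_j^\natural|\le C|w_j-\rho x_j^\natural|$, since $\rho t>1$. So the thresholded vector differs from $\rho x^\natural$ by a vector with $\tau\to0$. ∎

### A.3 Proof of Lemma 3.3

We may assume $T>0$, by appending a short interval with $u=0$. Truncating $u$ to $[-M,M]$ does not raise the cost. For large $M$ it changes $Z_T$ little in $L^2$.

By the mimicking theorem, we may then assume $u_t=\psi(t,Z_t,Y)$ with $|\psi|\le M$. The value is unchanged, and the cost does not increase, by conditional Jensen.

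Let $\mathbf P$ be the law of $(Y,(Z_0+B_t)_{t\le T})$. By Girsanov's theorem, the controlled process has density
$$\exp\Big(\int_0^Tu_t\,dZ_t-\frac12\int_0^Tu_t^2\,dt\Big)$$
with respect to $\mathbf P$. Approximate $\psi$ by Lipschitz functions bounded by $M$. Then freeze their arguments at the left endpoints of finer and finer uniform time grids. This gives drifts $u^l\to u$ in $L^2(dt\otimes\mathbf P)$. Under the law with drift $u^l$, the grid values form a chain (8).

The densities converge in probability, so by Scheffé's lemma the laws converge in total variation. Under each law, $|Z_T|\le|Z_0|+MT+|B_T|$. This makes the losses uniformly integrable, so the values converge. The second moments of the drifts converge in $L^1(dt)$ and are bounded by $M^2$. Since $\Psi$ is continuous, the costs converge too. ∎

### A.4 Proof of Lemma 3.5

Fix $M$, to be chosen below, and put $c=\kappa/\phi(M)$. Let $\mathcal V$ be the set of $v$ with $\tau(v)=1$ and at most $cK$ nonzero entries. For any fixed $\epsilon_0>0$, (2) and Lemma 1.2(ii) give a deterministic net in $\mathcal V$ of size at most $e^{(c/2+o(1))m}$. W.h.p. every $v\in\mathcal V$ has a net point $v'$ with $|A(v-v')|_m\le\epsilon_0$.

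We claim that for some $\theta>0$, w.h.p. every $v\in\mathcal V$ has at least $\theta m$ indices with
$$|(Av)_i|\ge\theta\ \text{ in case (a)},\qquad-b_i(Av)_i\ge\theta\ \text{ in case (b)}.$$

In case (a), take $M=1$. For a net point $v'$, the probability that half the entries of $Av'$ have magnitude at most $2\theta$ is at most $2^m(2\theta)^{m/2}$. For small $\theta\le1/4$, a union bound over the net applies. With $\epsilon_0=\theta/2$, at most $m/4$ entries change by more than $\theta$. This proves the claim.

In case (b), let $4\theta$ be the minimum of $\mathbb E\min\{1,(-Y(\alpha X+\beta\xi))_+\}$ over $\alpha^2+\beta^2=1$. It is positive by Assumption 1.1(v)(b). Choose $M$ with $c<\theta^2$, and take $\epsilon_0=\theta$. By Hoeffding's inequality, the corresponding empirical mean is at least $3\theta$ on the net, and hence at least $2\theta$ on $\mathcal V$. The claim follows.

Now split $x\in\Omega$ as $x'+x''$, where $x'$ keeps the entries of magnitude above $M$. By (1) and Lemma 1.2, the quantities $\tau(x'')$, $|Ax''|_m$ and $|b|_m$ are bounded by a constant $C_1$. So all but $\theta m/2$ indices satisfy $|(Ax'')_i|,|b_i|\le2C_1/\sqrt\theta$.

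If $\tau(x)>R>C_1$, apply the claim to $x'/\sqrt{\tau(x')}\in\mathcal V$, noting that $\tau(x')>R-C_1$. By Assumption 1.1(v), at least $\theta m/2$ of the losses exceed any prescribed level once $R$ is large. Since $f(0)\to\mathbb E\mathcal L(0,Y)<\infty$, the lemma follows. ∎

### A.5 Proof of Lemma 3.6

Work on the event of Lemma 1.2. We first create slack in the constraint. Choose $M$ with $R\phi(M)/M^2\le\kappa/4$. The entries of magnitude above $M$ then contribute at most $\kappa K/4$ to $\Phi(x)$.

Let $0<\theta<\kappa/4$. If $\Phi(x)>\kappa K/2$, delete entries of magnitude at most $M$ until $\Phi$ has dropped by an amount in $[\theta K,2\theta K]$. The deleted vector $w$ satisfies
$$\|w\|_1\le2\theta KM/\phi(M),\qquad\|w\|_2^2\le M\|w\|_1.$$
For small $\theta$, Lemma 1.2(ii) gives $|Aw|_m\le\epsilon/2$. We may therefore assume $\Phi(x)\le(\kappa-\theta)K$.

Next use random rounding, as in Maurey's empirical method. For $\eta\le1$, round each $x_j$ independently and without bias to an adjacent point $\tilde x_j$ of $\eta\mathbb Z$. By concavity, $\mathbb E\Phi(\tilde x)\le\Phi(x)$. Put $\kappa'=\kappa-\theta/2$. By Markov's inequality, $\Phi(\tilde x)\le\kappa'K$ with probability at least $\theta/(2\kappa)$.

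Moreover $\operatorname{Var}\tilde x_j\le\eta\min\{1,|x_j|\}\le\eta\,\phi(|x_j|)/\phi(1)$. With Lemma 1.2(i), both $\mathbb E\tau(\tilde x-x)$ and $\mathbb E|A(\tilde x-x)|_m^2$ are $O(\eta)$. For small $\eta$, Markov's inequality shows that some outcome lies in $\mathcal X$ and has $|A(\tilde x-x)|_m\le\epsilon/2$. ∎
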